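\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\F}{\mathbb F_2}
\newcommand{\C}{\mathcal C}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}

\title{The Stopping Redundancy Hierarchy of Reed--Muller Codes Beyond the Minimum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell$-th stopping redundancy $\rho_\ell$ of an $[n,k,d]$ code is the least number of parity checks with which iterative decoding corrects every uniquely decodable pattern of at most $\ell$ erasures. We bound it from both sides for binary Reed--Muller codes of length $n=2^m$, for all orders from $1$ to $m-2$ and all $d\le\ell\le n-k$. Let $K$ be the dimension of the subcode supported on a largest affine subspace with at most $\ell$ points. Then
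$K^{1-\varepsilon}m^{-O_\varepsilon(1)}\le\log\rho_\ell\le Km^{O(1)}$
for every $\varepsilon>0$. The lower bound also holds for the size of any linear factor graph with hidden variables. At constant rate, correcting $n^\lambda$ erasures, $1/2<\lambda<1$, takes $\exp(n^{\lambda h(1/(2\lambda))+o(1)})$ checks, where $h$ is the binary entropy function. We also find the corresponding exponent for recovering individual symbols from random erasures whose probability is polynomially small and polynomially below $1-k/n$. At constant rate and any fixed erasure probability, message passing on a linear factor graph needs size $\exp(n^{1-o(1)})$ to recover even one erased symbol with non-vanishing probability.
\end{abstract}

\section{Introduction}

An iterative decoder for the binary erasure channel repeatedly looks for a parity check that involves exactly one erased symbol. It halts when the remaining erasures form a \emph{stopping set}~\cite{di}. Redundant checks remove stopping sets, and with enough of them the decoder is as good as the maximum-likelihood (ML) decoder. The question is how many checks each step towards ML decoding costs.

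Let $\C$ be a binary linear $[n,k,d]$ code, and let $H$ be a matrix whose rows span $\C^\perp$.

\begin{define}
A row \emph{covers} a set $S$ of positions if its support meets $S$ exactly once. A nonempty set covered by no row of $H$ is a \emph{stopping set}. A set is \emph{coverable} if it contains the support of no nonzero codeword.
\end{define}

The coverable sets are the erasure patterns that the ML decoder corrects. They have at most $n-k$ elements.

\begin{define}[\cite{hehn,ysbk}]
The \emph{$\ell$-th stopping redundancy} $\rho_\ell(\C)$ is the least number of rows in a parity-check matrix of $\C$ with no coverable stopping set of size at most $\ell$.
\end{define}

The indexing is that of~\cite{ysbk}. Thus $\rho_{d-1}$ is the stopping redundancy of Schwartz and Vardy~\cite{sv}, and $\rho_{n-k}$ is the ML redundancy~\cite{hsml}.

The probabilistic method gives $\rho_\ell\le2^\ell n^{O(1)}$ for every code~\cite{ht,hs,hsv,ysbk}. Yakimenka and Skachek~\cite{ys} refined such bounds by beginning with dual codewords of minimum weight. In the other direction, the counting argument of~\cite{sv} uses only the dual distance $d^\perp$, and gives a bound of the form $\exp(\Omega(\ell d^\perp/n))$ when $\ell$-sets are typically coverable. Limits on redundant checks of small weight for random LDPC codes are proved in~\cite{zhu}.

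Reed--Muller codes are a natural test case. Their stopping redundancy was studied in~\cite{sv,etzion}. They achieve the capacity of the erasure channel~\cite{kud}, and at short lengths iterative decoding with many redundant checks comes close to ML decoding~\cite{santi}. Beyond the minimum distance, however, the two general estimates are far apart. At constant rate and $\ell=n^\lambda$, they only suggest that $\log\rho_\ell$ lies between $n^{\lambda-1/2}$ and $n^\lambda$.

In this work we show that neither estimate is the truth. For $d\le\ell\le n-k$, the quantity $\log\rho_\ell$ equals the dimension $K$ of the subcode supported on an affine subspace of about $\ell$ points, up to a factor $K^\varepsilon$ and a power of $\log n$ (Theorem~\ref{thm:main}). We are not aware of an earlier result of this kind for Reed--Muller codes. The lower bound applies to message passing on every linear factor graph. Hence, to this accuracy, hidden variables are no more useful than ordinary redundant rows. Theorems~\ref{thm:random} and~\ref{thm:constant} treat random erasures. All results concern the erasure channel, and they give no new estimate of $\rho_{d-1}$.

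For the upper bound, we halve an erasure pattern by hyperplanes until it becomes a union of codeword supports, and show that there are few such unions. For the lower bound, we show that a successful decoder must compute some sum of an intermediate number of received symbols, while any fixed linear form is very unlikely to be such a sum. In the hardest range we prove this on a punctured code, supported on a Cartesian power of a small random set.

\section{General Theorem}\label{sec:general}

Logarithms are binary unless written $\ln$, and $h$ is the binary entropy function. A \emph{flat} is an affine subspace. Put
\[
B(j,\kappa)=\sum_{i=0}^{\kappa}\binom ji,\qquad R(j,\kappa)=2^{-j}B(j,\kappa),
\]
with $B(j,\kappa)=0$ for $\kappa<0$. Pascal's rule gives, for $\kappa\ge0$,
\begin{equation}\label{eq:pascal}
B(j+1,\kappa+1)\le(j+2)B(j,\kappa).
\end{equation}

The code $\RM(t,m)$ consists of the evaluations on $\F^m$ of the polynomials of degree at most $t$. It has $n=2^m$, $k=B(m,t)$ and $d=2^{s+1}$, where $s=m-t-1$. Its dual is $\RM(s,m)$~\cite{ms}.

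A set of points is \emph{$\kappa$-null} if every polynomial of degree at most $\kappa$ sums to zero over it. Every set is $(-1)$-null. The $\kappa$-null subsets of $\F^j$ form a linear space of dimension $B(j,j-\kappa-1)$, and the nonempty ones have at least $2^{\kappa+1}$ points. The codewords of $\RM(t,m)$ are the $s$-null sets. In particular, shortening this code to a flat of dimension $L$ gives $\RM(L-s-1,L)$.

The following model includes decoders with hidden variables. For a position $x$ of a code $\C$, let $\varphi_x$ be the linear form $c\mapsto c_x$ on $\C$.

\begin{define}
A \emph{network} for $\C$ is a set $Y$ of linear forms on $\C$ that contains $0$ and all $\varphi_x$. Let $T$ be the set of unerased positions. The forms $0$ and $\varphi_x$, $x\in T$, are \emph{derived}, and so is every member of $Y$ that is the sum of two derived forms. The network \emph{recovers} $x$ if $\varphi_x$ is derived. It \emph{corrects} the erasure pattern if it recovers every position. It corrects the pattern \emph{with $g$ guesses} if it does so after some $g$ members of $Y$, which may depend on $T$, are declared derived.
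\end{define}

Let $\sigma_\ell(\C)$ be the least size of a network that corrects all coverable sets of size at most $\ell$, and put $\sigma(\C)=\sigma_n(\C)$.

\begin{lemma}\label{lem:model}
Iterative decoding with $M$ parity checks is simulated by a network of size at most $n(M+1)$. Sum-product erasure decoding on a linear normal factor graph~\cite{forney} with local constraint codes $\C_1,\C_2,\dots$ is simulated by a network of size at most $n+1+\sum_j|\C_j|$.
\end{lemma}
\begin{IEEEproof}
For a check with support $x_1,\dots,x_j$, include the sums $v_i=\varphi_{x_1}+\dots+\varphi_{x_i}$, where $v_0=v_j=0$. If only $x_i$ is unknown, derive $v_{i-1}$ from the left, $v_i$ from the right, and then $\varphi_{x_i}=v_{i-1}+v_i$.

For a factor graph, include every form on $\C$ that agrees, on all valid configurations, with a linear functional on some $\C_j$. A message is an affine subspace, that is, the values of a space of functionals of the edge variable. The annihilator of an intersection is the sum of the annihilators. Hence each functional known at a constraint is a sum of functionals known from incoming messages. By induction these are derived forms, and all their partial sums belong to the network.
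\end{IEEEproof}

By the \emph{size} of a factor graph we mean the second bound in Lemma~\ref{lem:model}. A long parity check can first be split into a chain of checks of degree three.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is a constant $c$ such that the following holds. Let $\C=\RM(t,m)$, $1\le t\le m-2$, and let $d\le\ell\le n-k$. Put
\[
L=\lfloor\log\ell\rfloor,\qquad b=L-\log d,\qquad K=B(L,b).
\]
Then
\[
K^{1-\varepsilon}m^{-c}\ \le\ \log\rho_\ell(\C)\ \le\ O(m^8K).
\]
The same bounds hold for $\log\sigma_\ell(\C)$.
\end{theorem}

By Lemma~\ref{lem:model}, $\log\sigma_\ell\le m+1+\log\rho_\ell\le(m+2)\log\rho_\ell$. It therefore suffices to prove the upper bound for $\rho_\ell$ and the lower bound for $\sigma_\ell$. This is done in the next two sections.

\section{Upper Bound}\label{sec:upper}

A set $A$ of positions \emph{represents} the form $\varphi_A=\sum_{x\in A}\varphi_x$. Let $M_i(v)$ be the number of $i$-sets that represent $v$. The proof of the next lemma is the majority-of-derivatives argument of Kaufman, Lovett and Porat~\cite{klp}, applied to cosets and to unions of supports.

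\begin{lemma}\label{lem:count}
Let $\mu\ge2$ and $\kappa\ge-1$ be integers. Among the subsets of $\F^m$ of size at most $2^{\mu-2}$:
\begin{itemize}
\item[(a)] at most $2^{8m(m\mu+B(\mu,\mu-t-1))}$ represent a given form on $\RM(t,m)$;
\item[(b)] at most $2^{8m(m\mu+(\mu+1)B(\mu,\mu-\kappa-1))}$ are unions of $\kappa$-null sets.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $|U|\le2^{\mu-2}$. For a fixed $x$ and a random linear map $\pi:\F^m\to\F^\mu$, we have $\pi(x)\in\pi(U\setminus\{x\})$ with probability at most $1/4$. By Hoeffding's inequality, this happens for at least half of $8m$ independent maps with probability at most $e^{-m}<2^{-m}$. So there are maps $\pi_1,\dots,\pi_{8m}$ such that, for every $x$, it happens for fewer than half of them.

Let $U_j\subseteq\pi_j(U)$ contain every point with exactly one preimage in $U$. Then $x\in U$ if and only if $\pi_j(x)\in U_j$ for most $j$. The maps have $2^{8m^2\mu}$ choices, so it remains to count suitable sets $U_j$. Call the set of points with an odd number of preimages in $A$ the \emph{odd image} of $A$. The sum of a polynomial $f$ over it equals the sum of $f\circ\pi_j$ over $A$.

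In (a), let $U_j$ be the odd image of $U$. The given form determines $U_j$ up to addition of a $t$-null set.

In (b), let $U_j$ be the union of the odd images of the $\kappa$-null subsets of $U$. This is a union of $\kappa$-null subsets of $\F^\mu$. A uniformly random $\kappa$-null subset of $U_j$ contains each point of $U_j$ with probability $1/2$. Hence $U_j$ is a union of $\mu+1$ such sets.
\end{IEEEproof}

\begin{prop}\label{prop:upper}
With $K$ as in Theorem~\ref{thm:main}, $\log\rho_\ell(\RM(t,m))=O(m^8K)$ for all $d\le\ell\le n$.
\end{prop}
\begin{IEEEproof}
Call a point of a set $U$ \emph{$\kappa$-isolated} if some polynomial of degree at most $\kappa$ equals $1$ there and $0$ on the rest of $U$. By linear algebra, this holds if and only if the point lies in no $\kappa$-null subset of $U$.

Let $S$ be nonempty and coverable, with $|S|\le\ell$. All its points are $s$-isolated. Take the largest $i\le s$ for which there is a flat $F$ of codimension $i$ such that $U=S\cap F$ has an $(s-i)$-isolated point and
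\begin{equation}\label{eq:half}
\sqrt{|U|}\le\sqrt{\ell2^{-i}}+5/4 .
\end{equation}
The value $i=0$ qualifies.

Suppose that $U$ has an $(s-i-1)$-isolated point $x$, so that $i<s$. The values of a random affine function are uniform and pairwise independent. By the second moment, some hyperplane of $F$ splits $U$ into parts whose sizes differ by at most $\sqrt{|U|}$. (If $|U|=1$, any hyperplane does.) The part $U'$ containing $x$ satisfies $\sqrt{|U'|}\le(\sqrt{|U|}+1/2)/\sqrt2$. This gives~\eqref{eq:half} for $i+1$, contradicting the choice of $i$.

Therefore $U$ is a union of $(s-i-1)$-null sets. Since $\ell2^{-i}\ge2$, inequality~\eqref{eq:half} gives $|U|\le4\ell2^{-i}<2^{L+3-i}$. Apply Lemma~\ref{lem:count}(b) with $\mu=L+5-i$ and $\kappa=s-i-1$. Here $\mu-\kappa-1=b+6$, and $B(\mu,b+6)\le(L+7)^6K$ by~\eqref{eq:pascal}. There are at most $2^{m(m+1)}$ flats. So only $2^{O(m^8K)}$ pairs $(F,U)$ arise as $S$ varies.

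For each pair take one row: the indicator of $F$, of degree $i$, times a polynomial of degree at most $s-i$ that isolates a point of $U$. This row lies in $\RM(s,m)$ and covers every $S$ with $S\cap F=U$. Finally, adjoin a basis of $\RM(s,m)$.
\end{IEEEproof}

\section{Lower Bound}\label{sec:lower}

\subsection{A criterion for arbitrary codes}

A random set $T$ of positions is \emph{$q$-spread} if $\PP\{A\subseteq T\}\le q^{|A|}$ for every $A$. For an integer $w\ge1$, put
\[
\Gamma(w,q)=\max_v\sum_{w<i\le2w}M_i(v)q^i .
\]
The next proof follows a derivation to its first step of intermediate size, as in lower bounds for resolution~\cite{bw}.

\begin{lemma}\label{lem:criterion}
Let $Y$ be a network for an $[n,k]$ code, and let the set $T$ of unerased positions be $q$-spread.
\begin{itemize}
\item[(a)] With probability at least $1-|Y|\Gamma(w,q)$, every derived form is represented by a subset of $T$ of size at most $w$.
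\item[(b)] If $(n+1)^w|Y|^g<2^k$, then $Y$ corrects the erasures with $g$ guesses with probability at most $2|Y|^{g+1}\Gamma(w,q)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) The first derived form without such a representation is a sum of two forms that have one. It is therefore represented by some $A\subseteq T$ with $w<|A|\le2w$. For a fixed form this has probability at most $\Gamma(w,q)$.

(b) Let $V$ be the set of sums of at most $g$ members of $Y$, so that $|V|\le|Y|^g$. By counting, some form $v^*$ cannot be written as $u+\varphi_A$ with $u\in V$ and $|A|\le w$. Write $v^*$ as a sum of at most $k$ coordinate forms, and add the partial sums to $Y$. The resulting network $Y'$ has at most $|Y|+k\le2|Y|$ members.

Suppose that $Y$ corrects the erasures with a set $G$ of $g$ guesses. Then $Y'$ derives $v^*$. Call a form \emph{short} if it equals $u+\varphi_A$ with $u$ in the span of $G$, $A\subseteq T$ and $|A|\le w$. The initial forms are short, and $v^*$ is not. The first derived form that is not short equals $u+\varphi_A$ with $u\in V$, $A\subseteq T$ and $w<|A|\le2w$. A union bound over $Y'+V$ completes the proof.
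\end{IEEEproof}

The \emph{rank} of a set of positions is the dimension of the span of its forms $\varphi_x$. Call an $[n,k]$ code \emph{balanced} if every set $X$ has rank at least $|X|k/n$. Reed--Muller codes are balanced, because a random translate of an information set meets $X$ in $|X|k/n$ points on average.

We use the following theorem of Chekuri, Vondr\'ak and Zenklusen~\cite{cvz}. If $(z_x)$ lies in the base polytope of a matroid, then there is a random base $T$ with $\PP\{A\subseteq T\}\le\prod_{x\in A}z_x$ for all $A$. For a balanced code, the constant vector $k/n$ lies in this polytope by Edmonds' description of it~\cite{edmonds}. Thus \emph{a balanced code has a $(k/n)$-spread random information set}. The complement of an information set is coverable, so Lemma~\ref{lem:criterion}(b) with $g=0$ gives the following.

\begin{cor}\label{cor:balanced}
If an $[n,k]$ code $\C$ is balanced and $(n+1)^w<2^k$, then $\sigma(\C)\ge1/(2\Gamma(w,k/n))$.
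\end{cor}

\begin{lemma}\label{lem:minor}
If $\C'$ is a shortened code of $\C$ with redundancy at most $\ell$, then $\sigma(\C')\le\sigma_\ell(\C)$. If $\C'$ is a punctured code of $\C$, then $\sigma(\C')\le\sigma(\C)$.
\end{lemma}
\begin{IEEEproof}
Restricting all forms to a subcode preserves derivations. This proves the first claim, since a coverable set of $\C'$ is coverable in $\C$ and has size at most $\ell$.

For the second, let $E$ be the set of retained positions. Choose a set $T_0$ of other positions that completes a maximal independent subset of $E$ to an information set. The subcode vanishing on $T_0$ maps isomorphically onto $\C'$. If $T\subseteq E$ has full rank in $\C'$, then $T\cup T_0$ has full rank in $\C$. Restrict the network to this subcode.
\end{IEEEproof}

\subsection{Three estimates for Reed--Muller codes}

The first estimate is useful at high rates.

\begin{lemma}\label{lem:high}
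Let $\C=\RM(t,m)$ and $r(j)=B(j,j-t-1)$. Suppose that $3\le\mu\le m$, $0<p<1$ and
\begin{equation}\label{eq:high}
p2^\mu\ge256m^3\max\{1,r(\mu)\}.
\end{equation}
Then $\Gamma(2^{\mu-3},1-p)\le ne^{-p2^\mu/16}$. If $T$ is $(1-p)$-spread, then a network $Y$ recovers at least one erased symbol with probability at most $1/n+n|Y|e^{-p2^\mu/16}$.
\end{lemma}
\begin{IEEEproof}
The ratio $r(j)/2^j$ is the probability of more than $t$ heads in $j$ fair tosses, so it is nondecreasing in $j$. Hence~\eqref{eq:high} also holds with any $j$, $t<j\le\mu$, in place of $\mu$.

Put $w=2^{\mu-3}$. Let $i\le2w$ satisfy $i>w$ or $i\ge2^{t+1}$, and put $j=\lceil\log i\rceil+2$. Then~\eqref{eq:high} holds for $j$, and $2^j<8i$. Thus $pi\ge32m^3$, and Lemma~\ref{lem:count}(a) gives
\[
\log M_i(v)\le16m^3\max\{1,r(j)\}\le p2^j/16\le pi/2 .
\]
So $M_i(v)(1-p)^i\le e^{-pi/2}$, which proves the bound on $\Gamma$.

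Suppose that $x$ is erased and $\varphi_x$ is represented by at most $w$ positions of $T$. Then a dual codeword of some weight $i$, $2^{t+1}\le i\le2w$, has all but one of its positions in $T$. This has probability at most
$\sum_iiM_i(0)(1-p)^{i-1}\le n^2e^{1-16m^3}\le1/n$.
Now apply Lemma~\ref{lem:criterion}(a).
\end{IEEEproof}

For a set $X$ of points, let $\rk_\kappa(X)$ be its rank in the Reed--Muller code of order $\kappa$. Let $\cl_\kappa(X)$ be the set of all points whose forms lie in the span of the forms of $X$. The next lemma is a weak form of Wei's theorem~\cite{wei}, which was applied to random points in~\cite{asw}.

\begin{lemma}\label{lem:closure}
If $\rk_\kappa(X)\le i<B(j,\kappa)/2$, then $|\cl_\kappa(X)|\le2i/R(j,\kappa)<2^j$.
\end{lemma}
\begin{IEEEproof}
Let $|A|\le2^j$. A random linear map $\pi$ to $\F^j$ has at most $|A|/2$ colliding pairs in $A$ on average, so $|\pi(A)|\ge|A|/2$ for some $\pi$. Since $\RM(\kappa,j)$ is balanced,
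$\rk_\kappa(A)\ge\rk_\kappa(\pi(A))\ge|A|R(j,\kappa)/2$.
Hence the closure has no subset of size $2^j$, and the same inequality applies to the closure itself.
\end{IEEEproof}

The second estimate is useful at low rates. Related bounds on the bias of random polynomials appear in~\cite{bhl}.

\begin{lemma}\label{lem:low}
Let $\C=\RM(b,L)$ with $b\ge1$, and let $K=B(L,b)$. Let $a$ and $i_0$ be integers with $1\le a\le L/2$ and $0\le i_0<B(L-2a,b-1)/2$. For every form $v$ and every $i\ge1$,
\[
M_i(v)\,(K/2^L)^i\le(eK/i)^i\,2^{-(a-1)\min\{i,i_0\}}.
\]
\end{lemma}
\begin{IEEEproof}
Since $i!\ge(i/e)^i$, it suffices to show that the forms of $i$ independent uniform points sum to $v$ with probability at most $2^{-(a-1)\min\{i,i_0\}}$. By conditioning on the surplus points, assume that $i\le i_0$.

Write each point as $(z,y)\in\F^{L-a}\times\F^a$, and let $\varrho$ be the rank of the $z$-parts in order $b-1$. Fix the $z$-parts. For each coordinate $y_j$, the polynomials $y_jf(z)$ with $\deg f\le b-1$ impose $\varrho$ independent linear equations on the $i$ values of $y_j$. So the probability is at most $\EE\,2^{-a\varrho}$. By Lemma~\ref{lem:closure}, given its predecessors, each $z$-part lies in their closure with probability at most $2^{L-2a}/2^{L-a}=2^{-a}$. Hence $\EE\,2^{-a\varrho}\le(2^{-a}+2^{-a})^i$.
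\end{IEEEproof}

Neither estimate is strong enough for all orders between $L/4$ and $L/2$. In that range we first puncture the code, so that every set of moderate size is almost independent.

\begin{lemma}\label{lem:middle}
Let $0<\varepsilon\le1/10$, and let $L$ be sufficiently large in terms of $\varepsilon$. If $1/4\le b/L\le1/2-2\varepsilon$, then
\[
\log\sigma(\RM(b,L))\ge B(L,b)\,2^{-3\varepsilon L}.
\]
\end{lemma}
\begin{IEEEproof}
Put $\beta=b/L$, $\delta=\varepsilon^3$ and $\eta=\varepsilon\delta^2/4$. Let $L_0\ge4/\eta$ be a large integer depending only on $\varepsilon$. Put
\[
b_0=\lceil(\beta+\eta/2)L_0\rceil,\qquad\theta=b_0/L_0,\qquad W=2^{(h(\theta)-\varepsilon)L_0}.
\]
Then $\beta+\eta/2\le\theta\le\beta+3\eta/4\le1/2-\varepsilon$. In particular, $1-h(\theta)\ge2\varepsilon^2$.

\textit{Step 1: one block.} Let $K_0=B(L_0,b_0)$. We find $Z\subseteq\F^{L_0}$ with $\rk_{b_0}(Z)=|Z|\ge K_0/2$ such that, for $b'=b_0-\lceil\delta L_0\rceil$,
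\begin{equation}\label{eq:Z}
\rk_{b'}(X)\ge\delta|X|\qquad\text{for all }X\subseteq Z\text{ with }|X|\le W .
\end{equation}

Draw $K_0$ independent uniform points. The code $\RM(b_0,L_0)$ is balanced. So when the rank is $K_0-z$, the next point increases it with probability at least $z/K_0$. The expected final deficiency is at most $K_0/e$. Hence the final rank is at least $K_0/2$ with probability at least $1-2/e$.

Put $j=\lfloor(1-\varepsilon)L_0\rfloor$. Since $\theta<(\theta-\delta)/(1-\varepsilon)<1/2$, we have
$\log B(j,b')\ge(1-\varepsilon)h(\theta)L_0-o(L_0)$
as $L_0\to\infty$, uniformly in $\theta$. It follows that
\[
W<B(j,b')/2,\qquad\frac{R(L_0,b_0)}{R(j,b')}\le2^{-2\delta L_0+o(L_0)}.
\]
Fix $i\le W$ of the draws. By Lemma~\ref{lem:closure}, each lies in the order-$b'$ closure of its predecessors with conditional probability at most $\zeta=2i\,2^{-L_0}/R(j,b')$, where $2^{-L_0}\le\zeta<1$. Their rank is therefore less than $\delta i$ with probability at most $2^i\zeta^{(1-\delta)i}\le(2\zeta2^{\delta L_0})^i$. There are at most $(eK_0/i)^i$ choices of the draws, and
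\[
\sum_{i\ge1}\left(4e\,2^{\delta L_0}\frac{R(L_0,b_0)}{R(j,b')}\right)^{i}=o(1).
\]
Thus some outcome has total rank at least $K_0/2$ and no such subset of small rank. Let $Z$ be a maximal independent subset, in order $b_0$, of the points drawn.

\textit{Step 2: Cartesian powers.} Let $u=\lfloor L/L_0\rfloor$, and regard $E=Z^u$ as a subset of $\F^L$ by padding with zeros. Put $w_0=W^u2^{-\varepsilon L_0u}$. We show that for every integer $\kappa\ge b-\eta L/4$,
\begin{equation}\label{eq:nullity}
|A|-\rk_\kappa(A)\le2^{-\varepsilon\delta u/4}|A|\qquad\text{for all }A\subseteq E\text{ with }|A|\le w_0 .
\end{equation}

Give a monomial $f$ in $j$ blocks of variables the weight $2^{(\deg f-jb_0)/(\delta L_0)}$. This weight is multiplicative across blocks. List the monomials of one block as $f_1,f_2,\dots$ in order of nondecreasing degree, with weights $\omega_1,\omega_2,\dots$. For $X\subseteq Z$, let $I(X)$ be the set of indices $i$ for which $f_i|_X$ is not spanned by the earlier monomials. Then $|I(X)|=|X|$, and $\omega_i\le1$ for $i\in I(X)$. If $|X|\le W$, then by~\eqref{eq:Z} at least $\delta|X|$ of these weights are at most $1/2$. Put $\gamma=\delta/(2L_0)$. Since $1-\delta/2\le2^{-\delta/2}\le W^{-\gamma}$, we obtain
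\begin{equation}\label{eq:block}
\sum_{i\in I(X)}\omega_i\le|X|^{1+\gamma}W^{-\gamma}\qquad\text{for all }X\subseteq Z .
\end{equation}

We claim that for every $A\subseteq Z^j$, the functions on $A$ have a basis of monomials of total weight at most $|A|^{1+\gamma}W^{-\gamma j}$. The basis is built fibre by fibre, as in~\cite{cm}. The case $j=0$ is trivial. For $y\in Z^{j-1}$, put
\[
A_y=\{z\in Z:(z,y)\in A\},\qquad A^i=\{y:i\in I(A_y)\}.
\]
Take all products $f_if$, where $f$ runs over the basis for $A^i$ given by induction. Their number is $\sum_i|A^i|=|A|$.

Suppose that $\sum_if_ig_i$ vanishes on $A$, where $g_i$ is in the span of the basis for $A^i$. Let $i$ be the largest index with $g_i\ne0$. For $y\in A^i$, the function $f_i$ on $A_y$ is not spanned by the earlier monomials, so $g_i(y)=0$. Then $g_i=0$, a contradiction. So the products form a basis.

Their total weight is at most $W^{-\gamma(j-1)}\sum_i\omega_i|A^i|^{1+\gamma}$. The vector $(|A^i|)_i$ is the sum of the indicator vectors of the sets $I(A_y)$. By Minkowski's inequality and~\eqref{eq:block},
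\[
\Big(\sum_i\omega_i|A^i|^{1+\gamma}\Big)^{\frac1{1+\gamma}}
\le\sum_y\Big(\sum_{i\in I(A_y)}\omega_i\Big)^{\frac1{1+\gamma}}
\le W^{-\frac\gamma{1+\gamma}}|A| .
\]
This proves the claim.

For $j=u$ and $|A|\le w_0$, the total weight is at most $2^{-\varepsilon\delta u/2}|A|$. We have $\kappa\ge b-\eta L/4\ge u(b_0-\eta L_0)$, so each monomial of degree greater than $\kappa$ has weight at least $2^{-\varepsilon\delta u/4}$. At most $2^{-\varepsilon\delta u/4}|A|$ basis elements are of this kind, and~\eqref{eq:nullity} follows.

\textit{Step 3: counting representations.} Put $w=\lfloor w_0/(4L+4)\rfloor$, which is exponentially large in $L$. We show that each form $v$ on $\RM(b,L)$ is represented by at most $2^w$ sets $A\subseteq E$ with $|A|\le2w$. For this we encode $A$, given $v$, by $w$ bits.

Let $\nu=\lceil\log(2L^2)\rceil$. The \emph{moments} of a set are the sums over it of the $B(L,\nu)=2^{O(\log^2L)}$ monomials of degree at most $\nu$. Distinct sets of size at most $L^2$ have distinct moments, since a nonempty $\nu$-null set has more than $2L^2$ points.

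For $y\in Z^j$, let $A(y)$ be the set of points of $A$ whose first $j$ blocks equal $y$. Call $y$ \emph{heavy} if $|A(y)|>L^2$, and \emph{light} otherwise. Let $Q_0$ consist of the empty prefix, and let $Q_{j+1}$ consist of all one-block extensions of the heavy members of $Q_j$. All members of $Q_u$ are light, and for large $L$,
\[
|Q_j|\le2w|Z|/L^2\le w_0 .
\]
Let $Q_j'$ be a maximal subset of $Q_j$ that is independent in order $b-\nu$, chosen by a fixed rule. Appending fixed blocks embeds $Q_j$ in $E$ and preserves its rank. Hence $|Q_j\setminus Q_j'|\le2^{-\varepsilon\delta u/4}|Q_j|$ by~\eqref{eq:nullity}.

For $j=0,\dots,u$, record which members of $Q_j$ are heavy, and record the moments of $A(y)$ for $y\in Q_j\setminus Q_j'$. For large $L$ the length of the record is at most
\[
(u+1)\,\frac{2w|Z|}{L^2}\,\big(1+2^{-\varepsilon\delta u/4}B(L,\nu)\big)\le w .
\]

To decode, suppose that $Q_j$ is known, together with $A(y)$ for all light $y$ in the earlier levels. Subtracting these sets from $v$ gives the sum of every polynomial of degree at most $b$ over $\bigcup_{y\in Q_j}A(y)$. For $y\in Q_j'$, choose a polynomial $P_y$ of degree at most $b-\nu$ in the first $j$ blocks that equals $1$ at $y$ and $0$ on the rest of $Q_j'$. For each monomial $f$ of degree at most $\nu$, the known sum of $P_yf$ is
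\[
\sum_{x\in A(y)}f(x)+\sum_{y'\in Q_j\setminus Q_j'}P_y(y')\sum_{x\in A(y')}f(x).
\]
The second term is given by the record. So we learn the moments of every $A(y)$, $y\in Q_j$, and hence $A(y)$ itself when $y$ is light. The record also determines $Q_{j+1}$. After level $u$, all of $A$ is known.

\textit{Step 4: a balanced punctured code.} Since $h'\ge2\varepsilon$ on $[1/4,1/2-\varepsilon]$, we have $h(\theta)\ge h(\beta)+\eta\varepsilon$. Thus $|Z|\ge2^{(h(\beta)+\eta\varepsilon/2)L_0}$ for large $L_0$, and $|E|\ge4B(L,b)$ for large $L$.

Choose a nonempty $E'\subseteq E$ that minimizes $\rk_b(E')/|E'|$. The code punctured to $E'$ is balanced and has rate at most $1/4$. By~\eqref{eq:nullity}, this forces $|E'|>w_0$, and the dimension of the code is at least $w_0/2>(L+1)w$. So Corollary~\ref{cor:balanced} applies. By Step~3, this code has $\Gamma(w,1/4)\le2^{-w}$. Lemma~\ref{lem:minor} now gives $\sigma(\RM(b,L))\ge2^{w-1}$. Finally, $w_0\ge B(L,b)2^{-2\varepsilon L-L_0}$, and the lemma follows.
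\end{IEEEproof}

\subsection{Combining the estimates}

\begin{prop}\label{prop:lower}
For every $\varepsilon>0$ there is $c$ such that the following holds for $1\le b\le L-2$. Let $D$ be the dimension of $\RM(b,L)$ if $b\le L/2$, and its redundancy otherwise. Then $\log\sigma(\RM(b,L))\ge D^{1-\varepsilon}L^{-c}$.
\end{prop}
\begin{IEEEproof}
Write $\sigma=\sigma(\RM(b,L))$. We may take $\varepsilon$ small. Since $\log\sigma\ge1$, by enlarging $c$ we may also assume that $L$ is large and that $D$ exceeds any fixed power of $L$.

\textit{Case 1: $b\le L/4$.} Put $a=\lceil100\log L\rceil$, $B=B(L-2a,b-1)$ and $w=\lfloor B/(5L)\rfloor$. For $j\ge7L/8$ and $i<b$ we have $\binom{j+1}i\le1.4\binom ji$. Hence
\[
D\le(L+1)B(L,b-1)\le(L+1)\,1.96^aB ,
\]
and $w\ge DL^{-O(1)}$. Apply Lemma~\ref{lem:low} with $i_0=2w$. For $w<i\le2w$,
\[
M_i(v)(D/2^L)^i\le\big(10eL(L+1)\,0.98^a\big)^i\le2^{-i}.
\]
As $(L+1)w<D$, Corollary~\ref{cor:balanced} gives $\sigma\ge2^{w-1}$.

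\textit{Case 2: $L/4<b\le L/2$.} If $b/L\le1/2-2\varepsilon$, use Lemma~\ref{lem:middle}. Otherwise use it for the shortened code $\RM(b-a,L-a)$, where $a=\lceil4\varepsilon L\rceil$. That code has $1/4\le(b-a)/(L-a)\le1/2-2\varepsilon$ and dimension $2^{(1-O(\varepsilon))L}$. In both situations $\log\sigma\ge D2^{-O(\varepsilon)L}\ge D^{1-O(\varepsilon)}$, because $D\ge2^{L/2}$. Now rescale $\varepsilon$.

\textit{Case 3: $b>L/2$.} Put $s=L-b-1$. Then $D=B(L,s)\ge2^s$ and $L>2s$. Let
\[
a=1+\Big\lceil\sqrt{4s\ln(256L^3)}\Big\rceil\le\varepsilon s+O(\varepsilon^{-1}\log L).
\]
Then $D2^{-a}\ge D^{1-\varepsilon}L^{-O(1/\varepsilon)}\ge256L^3$. If $a>s$, then $B(L-a,s-a)=0$. Otherwise, the inequality $B(j-1,\kappa-1)\le(\kappa/j)B(j,\kappa)$ gives
\[
\frac{2^aB(L-a,s-a)}D\le\prod_{i=0}^{a-1}\frac{2s-2i}{2s-i}\le e^{-a(a-1)/(4s)}\le\frac1{256L^3}.
\]
So~\eqref{eq:high} holds for $\RM(b,L)$ with $p=D/2^L$ and $\mu=L-a$. Let $T$ be a $(1-p)$-spread random information set. A network of size $\sigma$ always recovers its complement. By Lemma~\ref{lem:high}, $\ln\sigma\ge D2^{-a}/16-L-1\ge D2^{-a}/32$.
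\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper}. The lower bound is trivial if $b=0$.

If $1\le b\le L/2$, shorten $\C$ to a flat of dimension $L$. The result is $\RM(b,L)$, of dimension $K$ and length at most $\ell$. Apply Lemma~\ref{lem:minor} and Proposition~\ref{prop:lower}.

If $b>L/2$, let $j\le m$ be the largest integer with $B(j,s)\le\ell$. Then $j\ge L$. Also $B(j,s)\ge\ell/2\ge K/2$, because $B(j+1,s)\le2B(j,s)$ and $\ell\le B(m,s)$. The shortened code $\RM(j-s-1,j)$ has order greater than $j/2$ and redundancy $B(j,s)$. The same two results apply to it.
\end{IEEEproof}

\section{Important Special Cases}\label{sec:special}

At the top of the hierarchy, Theorem~\ref{thm:main} estimates the cost of exact ML decoding.

\begin{cor}
Let $\C=\RM(t,m)$, $1\le t\le m-2$, and $D=\min\{k,n-k\}$. For every $\varepsilon>0$,
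\[
D^{1-\varepsilon}m^{-O_\varepsilon(1)}\le\log\rho_{n-k}(\C)\le O(m^8D).
\]
\end{cor}
\begin{IEEEproof}
Take $\ell=n-k$. If $k\le n/2$, then $K=B(m-1,t-1)$, which lies between $k/(m+1)$ and $k$. Otherwise $m\ge2s+2$, so $\ell\ge4^s$ and $L\ge2s$. Then $K=2^L-B(L,s)\ge2^L/4$, and $\ell/8\le K\le\ell$.
\end{IEEEproof}

By \emph{constant rate} we mean that $m\to\infty$ and $k/n$ tends to a limit in $(0,1)$. In this case $t=m/2+O(\sqrt m)$ and $d=n^{1/2+o(1)}$.

\begin{cor}\label{cor:constant}
For Reed--Muller codes of constant rate and $\ell=n^{\lambda+o(1)}$, $1/2<\lambda<1$,
\[
\log\rho_\ell=n^{\lambda h(1/(2\lambda))+o(1)}.
\]
\end{cor}
\begin{IEEEproof}
Here $L/m\to\lambda$ and $b/L\to1-1/(2\lambda)<1/2$, so $K=n^{\lambda h(1/(2\lambda))+o(1)}$.
\end{IEEEproof}

When $\ell/d$ is bounded, the factor $m^{-c}$ makes the lower bound of Theorem~\ref{thm:main} trivial. The next result covers this range. It shows that if $d$ is a power of $n$, then already $\rho_{4d}$ is superpolynomial, although it is only quasi-polynomial.

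\begin{prop}
Fix $b\ge2$. For codes $\RM(t,m)$ with $t\ge b$ and $d\ge n^{\Omega(1)}$,
\[
\Omega(m^{b+1})\le\log\rho_{2^bd}\le O(m^{b+8}).
\]
\end{prop}
\begin{IEEEproof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, restrict the rows to a flat of dimension $L=b+\log d=\Theta(m)$. They become dual codewords of $\RM(b,L)$, whose dimension is $K=\Theta(L^b)$ and whose dual distance is at least $8$. Let $T$ be a $q$-spread random information set of this code, with $q=K/2^L$. Some restricted row must cover the complement $S$ of $T$ in the flat.

In Lemma~\ref{lem:low}, take $a=\lfloor L/4\rfloor$ and the largest admissible $i_0$. Then $(a-1)i_0\ge c_1K$ for a constant $c_1>0$. Choose $c_2\in(0,1)$ with $c_2\log(e/c_2)\le c_1/2$, and put $w=\lfloor c_2K\rfloor$. The probability that a dual codeword of weight at most $w$ covers $S$ is at most
\[
\sum_{i=8}^wiM_i(0)q^{i-1}\le2^L\sum_{i\ge8}(eK2^{1-a})^i+2^LK2^{-c_1K/2}=o(1).
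\]
Each heavier row covers $S$ with probability at most $2^Lq^w$. So there are at least $(1-o(1))2^{-L}q^{-w}=2^{\Omega(L^{b+1})}$ rows.
\end{IEEEproof}

\section{Random Erasures}\label{sec:random}

Now let each symbol be erased independently with probability $p$. The set of unerased positions is then $(1-p)$-spread. The next theorem shows a threshold in the size of the decoder. Below it no symbol is recovered, and above it almost all are.

\begin{theorem}\label{thm:random}
Let $m\to\infty$, $t/m\to\tau\in(0,1)$, and $p=n^{-\alpha+o(1)}$ with $0<\alpha<\tau$. Let $\xi$ be the solution in $(\tau,2\tau)$ of
\[
\xi-\xi h(\tau/\xi)=\alpha ,
\]
and assume that $\xi<1$. For every $\varepsilon>0$, the following hold for $\RM(t,m)$.
\begin{itemize}
\item[(a)] With probability $1-o(1)$, a network of size at most $\exp(n^{\xi-\alpha-\varepsilon})$ recovers no erased symbol.
\item[(b)] Some parity-check matrix with at most $\exp(n^{\xi-\alpha+\varepsilon})$ rows recovers each symbol, given that it is erased, with probability $1-o(1)$.
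\end{itemize}
\end{theorem}

The assumption $\xi<1$ says that $p$ is polynomially smaller than $1-k/n$. It always holds for $\tau\le1/2$.

\begin{IEEEproof}
The function $\psi(z)=z-zh(\tau/z)$ decreases strictly from $\tau$ to $0$ on $[\tau,2\tau]$. For $z$ in the interior and $\mu=\lfloor zm\rfloor$, we have, in the notation of Lemma~\ref{lem:high},
\[
p2^\mu=n^{z-\alpha+o(1)},\qquad p2^\mu/r(\mu)=n^{\psi(z)-\alpha+o(1)}.
\]

(a) Take $z$ slightly less than $\xi$. Then~\eqref{eq:high} holds, and Lemma~\ref{lem:high} applies.

(b) Take $z$ slightly greater than $\xi$. Partition $\F^m$ into flats of dimension $\mu$. On each flat we use polynomials of degree at most $\kappa=\mu-t-1$, extended by zero. These are dual codewords.

Let $S$ be the set of erasures in one flat, and let $x$ be a point of that flat. The event $x\in\cl_\kappa(S\setminus\{x\})$ is independent of whether $x$ is erased. By symmetry, and since $\RM(\kappa,\mu)$ is balanced, its probability is at most
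\[
2^{-\mu}\,\EE|\cl_\kappa(S)|\le p2^\mu/r(\mu)=o(1).
\]
So, given that $x$ is erased, with probability $1-o(1)$ it is $\kappa$-isolated in $S$ and $|S|\le u=\lceil2p2^\mu\rceil$.

For each such pair $(S,x)$, a uniformly random polynomial of degree at most $\kappa$ isolates $x$ with probability at least $2^{-u}$. There are $n^{O(u)}$ pairs. By a union bound, some $O(um2^u)$ polynomials serve them all. Take these on every flat, and adjoin a basis of the dual code.
\end{IEEEproof}

\begin{theorem}\label{thm:constant}
Consider Reed--Muller codes with rate tending to $R\in(0,1)$, and fix $p\in(0,1)$. There is a constant $c$ such that, for $\Lambda=n2^{-c\sqrt{m\log m}}$, the following hold.
\begin{itemize}
\item[(a)] With probability $1-o(1)$, a network of size at most $2^\Lambda$ recovers no erased symbol.
\item[(b)] If $(g+1)\log|Y|\le\Lambda$, then a network $Y$ corrects the erasures with $g$ guesses with probability $o(1)$.
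\item[(c)] If $p<1-R$, then some parity-check matrix with $\exp(n2^{-\Omega(\sqrt m)})$ rows recovers each symbol with probability $1-o(1)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $\mu=m-\lceil(c-1)\sqrt{m\log m}\rceil$. For large $c$, Hoeffding's inequality gives $r(\mu)/2^\mu\le m^{-4}$, so~\eqref{eq:high} holds. Also $\Lambda=o(2^\mu)$ and $m2^\mu=o(k)$. Part~(a) follows from Lemma~\ref{lem:high}. Part~(b) follows from the bound on $\Gamma$ in that lemma and from Lemma~\ref{lem:criterion}(b), with $w=2^{\mu-3}$.

For (c), let $j=m-\lceil c'\sqrt m\rceil$. By the central limit theorem, for small $c'>0$ the rate of $\RM(t,j)$ tends to a limit in $(0,1-p)$. Reed--Muller codes of limiting rate in $(0,1-p)$ have vanishing bit erasure probability under optimal decoding~\cite{kud}. Partition $\F^m$ into flats of dimension $j$, and take all dual codewords supported on any one of them, together with a basis of the dual code. Any symbol determined by the unerased symbols of its flat is recovered by one of these rows.
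\end{IEEEproof}

Part~(b) applies to decoders that treat some variables as symbolic unknowns and solve for them at the end. On any linear factor graph of polynomial size, such a decoder needs $n^{1-o(1)}$ unknowns, however small the fixed erasure probability is.

\section{Numerical Comparison}

Table~\ref{tbl:exp} lists the exponent $E$ in the number of checks $\exp(n^{E+o(1)})$, for codes of constant rate and about $n^\lambda$ erasures. The first two rows are the general estimates recalled in the introduction. The last two rows are the exact exponents, rounded. The final row uses $\tau=1/2$ and $\alpha=1-\lambda$.

\begin{table}[h]
\caption{Exponents for Reed--Muller codes of constant rate}
\label{tbl:exp}
\centering
\begin{tabular}{lcccc}
\hline\hline
$\lambda$ & 0.6 & 0.7 & 0.8 & 0.9\\
\hline
Probabilistic upper bound~\cite{ht,ysbk} & 0.60 & 0.70 & 0.80 & 0.90\\
Dual distance estimate, as in~\cite{sv} & 0.10 & 0.20 & 0.30 & 0.40\\
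\hline
All coverable patterns (Corollary~\ref{cor:constant}) & 0.39 & 0.60 & 0.76 & 0.89\\
Random erasures, symbol recovery (Theorem~\ref{thm:random}) & 0.12 & 0.25 & 0.41 & 0.59\\
\hline\hline
\end{tabular}
\end{table}

\end{document}
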